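# How long the dual sequence of the Bregman proximal point method can stay infeasible in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cruz Neto, Ferreira, Iusem and Monteiro proved that, for power-like barriers, the multipliers of the Bregman proximal point method for linear programming converge without averaging. We study how long one may have to wait for the first nearly feasible multiplier. We take programs in $n$ variables with primal and dual solutions in fixed cubes, the all-ones starting point, unit proximal parameters and a small fixed tolerance. The averaged multipliers then need only polynomially many iterations. For the multipliers themselves, the worst case is $2^{\Theta(n)}$ iterations for the barriers $x^{-\alpha}$, and $2^{2^{\Theta(n)}}$ for $-\log x$ and for $x^\alpha-x^\beta$ with rational $\alpha\ge1$ and $\beta\in(0,1)$. The doubly exponential lower bound holds also for the entropy. The bounds are in terms of dimension, with no restriction on the encoding length of the data.

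## 1. Introduction

Consider the linear program

$$\min\{c^Tx: Ax=b,\ x\ge0\} \tag{1}$$

in $n$ variables. Given a separable barrier $\varphi$ with Bregman distance $D_\varphi$, and parameters $\lambda_k>0$, the proximal point method computes

$$x^{k+1}=\arg\min\{c^Tx+\lambda_kD_\varphi(x,x^k):Ax=b\},\qquad s^k=\lambda_k\big(\nabla\varphi(x^k)-\nabla\varphi(x^{k+1})\big). \tag{2}$$

The multiplier $s^k$ lies in $c+\operatorname{Im}A^T$, so it is dual feasible exactly when it is non-negative. We call it *$\varepsilon$-feasible* if all its components are at least $-\varepsilon$.

The classical dual results, such as those of Tseng and Bertsekas [1] and Iusem and Monteiro [2], concern weighted averages $\bar s^k$ of the multipliers. Cruz Neto, Ferreira, Iusem and Monteiro [3] showed that $s^k$ itself converges to a dual solution. Their barriers behave near zero like a power, described by an exponent $\gamma\in(0,1)$, with $\gamma=1/2$ for the logarithm. They obtained asymptotic rates for $x^k$ and $\bar s^k$, but no estimate for $s^k$. Recent quantitative results for related methods [4, 5] are either ergodic or have constants that depend on the instance.

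Our aim is to determine how far the theorem of [3] can be made quantitative. We start the method at the all-ones vector, take $\lambda_k\equiv1$, and assume that (1) has a solution in $[0,2]^n$ and a dual optimal slack in $[0,1]^n$. Let $K(n,\varepsilon)$ be the supremum, over such programs with at most $n$ variables, of the first index at which $s^k$ is $\varepsilon$-feasible. For each sufficiently small fixed $\varepsilon$, we prove the following.

| Barrier | $\gamma$ | $K(n,\varepsilon)$ | Iterations sufficient for $\bar s^k$ |
|---|---|---|---|
| $x^{-\alpha}$, $\alpha>0$ | $>1/2$ | $2^{\Theta(n)}$ | $O(n^{\alpha+1})$ |
| $-\log x$ | $1/2$ | $2^{2^{\Theta(n)}}$ | $O(n)$ |
| $x^\alpha-x^\beta$, rational $\alpha\ge1>\beta>0$ | $<1/2$ | $2^{2^{\Theta(n)}}$ | $O(n)$ |
| $x\log x$ | $0$ | between $2^{2^{\Omega(n)}}$ and $2^{2^{O(n^2)}}$ | $O(n)$ |

The first three rows are the three model families of [3]. Their asymptotic theory is the same, but their worst-case behavior changes by a full exponential at $\gamma=1/2$. In our examples every multiplier up to the stated index is bad, so keeping the best one does not help. The lower bounds require only the exponent $\gamma$, and not a particular formula for the barrier.

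The closest lower bounds we know concern learning in games. Cai et al. [6] showed that optimistic multiplicative weights has no uniform last-iterate rate. They later proved that its best iterate does have a polynomial rate in $2\times2$ games with a fully mixed equilibrium [7]. Anagnostides et al. [8] gave exponential and doubly exponential bounds for learning dynamics in potential games, whose potentials are non-convex. We know of no earlier bound of this kind for the multipliers in (2).

Our construction borrows two ideas. One is the description of an exponentially large polygon by successive reflections, due to Ben-Tal and Nemirovski [9] and generalized by Kaibel and Pashkovich [10]. The other, due to Allamigeon et al. [11, 12], is that a central path can change regime at exponentially many scales. Polyhedral approximations of the square root are used for that purpose in [13].

Those examples bound from below the number of pieces of a path. Here we must keep a component of a derivative below a fixed negative number at all times, while the solutions stay bounded. To do so, we split a growing budget $t$ between two concave piecewise linear utilities with interlaced slopes. The optimal shares grow in turns. While the share $z$ rests at a breakpoint, the slack $z-t/16$ decreases at rate $1/16$, and this rate is a component of the multiplier.

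Section 2 contains the assumptions and the basic properties of the central path. Section 3 constructs the examples. Section 4 derives the lower and upper bounds for the proximal sequence, and section 5 discusses their scope. Two technical lemmas are proved in the Appendix.

### 1.1 Notation

The all-ones vector is $e$. Scalar functions act on vectors componentwise, and $u^+$, $u^-$ are the positive and negative parts of $u$. A dot denotes differentiation in $t$. The letter $C$ stands for positive constants that depend only on the barrier and may change from line to line. The same holds for the constants implicit in $O$, $\Omega$, $\Theta$ and $\asymp$, except that they may also depend on $\varepsilon$ when it is said to be fixed.

## 2. Preliminaries

We assume that $A$ has full row rank. We call (1) *normalized* if it satisfies:

**(A1)** $Ae=b$.

**(A2)** There are a primal solution $x^*\in[0,2]^n$ and a dual optimal slack $s^*\in[0,1]^n$.

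We always take $x^0=e$. The method depends on $c$ only modulo $\operatorname{Im}A^T$. In general arguments we may therefore take $c=s^*$, so that $0\le c\le e$ and the optimal value is $0$.

We use the same scalar barrier $\varphi$ in every coordinate:

$$D_\varphi(x,x')=\sum_j\big(\varphi(x_j)-\varphi(x_j')-\varphi'(x_j')(x_j-x_j')\big).$$

The following hypotheses are in force throughout.

**(H1)** $\varphi$ is closed and convex, it is $C^2$ on $(0,\infty)$ with $\varphi''>0$, and $\varphi'(x)\to-\infty$ as $x\downarrow0$.

**(H2)** As $x\downarrow0$, either $-\varphi'(x)/\varphi''(x)^\gamma$ has a finite positive limit for some $\gamma\in(0,1)$, or $x\varphi''(x)$ has a finite positive limit. In the second case we put $\gamma=0$.

The first alternative is the hypothesis of the convergence theorem of [3]. The second describes the entropy-like barriers discussed in the last section of that article.

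*Example 2.1* For $x^{-\alpha}$ we have $\gamma=(\alpha+1)/(\alpha+2)$. For $-\log x$ we have $\gamma=1/2$. For $x^\alpha-x^\beta$ we have $\gamma=(1-\beta)/(2-\beta)$, and for $x\log x$ we have $\gamma=0$.

Put $p=\gamma/(1-\gamma)$ if $\gamma>0$, and $p=1/2$ if $\gamma=0$. Thus $\gamma\le1/2$ means $p\le1$. Let $\psi$ be the inverse of $x\mapsto\varphi'(1)-\varphi'(x)$, and let $h=-\psi'=1/\varphi''(\psi)$. The function $\psi$ decreases from $+\infty$ to $0$ on an interval $(-\bar u,\infty)$, where $0<\bar u\le\infty$, and $\psi(0)=1$.

**LEMMA 2.2** *For $u>0$,*

$$\psi(u)\le Cu^{-1/p},\qquad \frac{\psi(u)^2}{h(u)}+u\psi(u)+u^2h(u)\le C\psi(u)^{1-p}.$$

*If $\gamma>0$, then $\psi(u)\asymp u^{-1/p}$ and $h(u)\asymp u^{-1-1/p}$ on $[1,\infty)$.*

*Proof* See the Appendix. ∎

For $t\ge0$, let $x(t)$ minimize $tc^Tx+D_\varphi(x,e)$ subject to $Ax=b$, and put $u(t)=\varphi'(e)-\varphi'(x(t))$. The minimizer exists by coercivity, and it is unique and positive by (H1). The path is characterized by

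$$x=\psi(u),\qquad Ax=b,\qquad u\in tc+\operatorname{Im}A^T, \tag{3}$$

and it is $C^1$ by the implicit function theorem. We write $h_j=h(u_j(t))$.

With $\mu=1/t$, the curves $u(t)/t$ and $\dot u(t)$ are the dual path and the perturbed dual path of [3]. The least squares property below is the one exploited in [3, 14].

**LEMMA 2.3** *Let (1) be normalized and put $\nu=\min\{1,1/p\}$. For all $t\ge0$:*

(i) *$\dot u(t)$ minimizes $\sum_jh_js_j^2$ over $s\in c+\operatorname{Im}A^T$;*

(ii) *$\sum_ju_j^+\le Cn(1+t)$;*

(iii) *$tc^Tx+\sum_j\big(x_j+x_j|u_j|+u_j^-\big)\le Cn(1+t)^{1-\nu}$.*

*Proof* Differentiating (3) gives $\dot u\in c+\operatorname{Im}A^T$ and $(h_j\dot u_j)_j=-\dot x\in\operatorname{Null}A$. These are the optimality conditions in (i).

Next, $\sum_j(1-x_j)u_j=tc^T(e-x)\le tn$, and every term of the sum is non-negative. Since $u_j\le C$ when $x_j\ge1/2$, this proves (ii).

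For (iii) we use $\sum_j(x_j-x_j^*)u_j=tc^Tx$ and distinguish three kinds of terms.

- If $x_j\le1$, the term is at most $x_ju_j\le C(1+u_j^+)^{1-\nu}$. By (ii) and concavity, these bounds add up to at most $Cn(1+t)^{1-\nu}$.
- If $1<x_j\le3$, then $|u_j|\le C$.
- If $x_j>3$, the term is at most $-x_j|u_j|/3$, and $x_j+|u_j|\le Cx_j|u_j|$.

Moving the terms of the third kind to the other side gives (iii). ∎

## 3. Behavior of the derivative of the path

In this section we construct programs for which $\dot u(t)$ has a markedly negative component over a very long range of $t$.

### 3.1 A folded polygon

Fix an integer $d\ge1$, and put $\kappa_i=4^{2^i-1}$ and $\ell_m(z,g)=4^{-m}z+4^mg$. We define linear forms in $(z,g,w)\in\mathbb R^2\times\mathbb R^d$. Start from $(z_d,g_d)=(z,g)$ and, for $i=d,\dots,1$, set

$$z_{i-1}=z_i-w_i,\qquad g_{i-1}=g_i+\frac{w_i}{\kappa_i},\qquad v_i=g_i-\frac{z_{i-1}}{\kappa_i}. \tag{4}$$

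Finally, put $\omega=z_0+g_0$. The next lemma allows us to treat the $2d$ inequalities $w,v\ge0$ like the $2^d$ inequalities $\omega\le\ell_m(z,g)$. The index $m$ ranges over $0,\dots,2^d-1$.

**LEMMA 3.1**

(i) *If $w,v\ge0$, then $\omega\le\ell_m(z,g)$ for all $m$.*

(ii) *Let $\xi,\zeta\in\mathbb R^d_+$ be such that the form $\omega+\xi^Tw+\zeta^Tv$ does not depend on $w$. Then $\xi\le e$, and the form equals $\sum_m\pi_m\ell_m(z,g)$ for a probability vector $\pi$ satisfying*

$$\sum_m\pi_m|\ell_m(z,g)-\omega|\le\sum_i\big(\xi_i|w_i|+\zeta_i|v_i|\big)\quad\text{for all }(z,g,w). \tag{5}$$

(iii) *Suppose that $w,v\ge0$, $g>0$, $z/(16^mg)\in[1/2,2]$ and $\ell_m(z,g)-\omega\le4^mg/16$. Then there is $\tilde w$ such that the values $\tilde v,\tilde\omega$ of the forms at $(z,0,\tilde w)$ satisfy*

$$|\tilde w_i|\le8w_i,\qquad|\tilde v_i|\le8v_i,\qquad\tilde\omega=4^{-m}z.$$

*Proof* See the Appendix. ∎

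### 3.2 The programs for $\gamma\le1/2$

Assume $p\le1$. The function $\Phi(r)=2\psi(2r)-\psi(-r)$ satisfies $\Phi(0)=1$ and $\Phi'<0$, and it tends to $-\infty$ as $r\uparrow\bar u$. Let $a>0$ be its zero.

Take integers $M,d$ and a number $\tau\in[1,16]$. We choose an integer $W$, numbers $G_l,\delta_l,\theta_l$ and intervals $J_l$, for $l=1,\dots,I$, as follows.

If $p=1$, let

$$W=Md,\quad I=1,\quad G_1=2^d,\quad\delta_1=1/W,\quad\theta_1=0,\quad J_1=[G_1^2,\,2\cdot2^{2^d}].$$

If $p<1$, let $\sigma=(1-p)/4$. Take any list with $G_1\ge2^d$, $G_{l+1}=G_l^8$ and $G_I^2\le2^{2^d}$, so that $I\le d$. Let

$$W=1,\quad\delta_l=G_l^{-3/2},\quad\theta_l=G_l^{-3},\quad J_l=[G_l^{2-\sigma},\,2G_l^2].$$

We specify $A$ and $c$ by listing the components of $tc-A^Ty$ as linear forms in $t$ and $y=(z,g,w^1,w^2)$. Apply (4) to $(z,g,w^1)$ and to $(t-z,g,w^2)$, obtaining $v^1,\omega^1$ and $v^2,\omega^2$. From now on we write $\omega=\omega^1+2\omega^2$. The forms are:

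(a) the components of $w^1,v^1,w^2,v^2$, and $u_P=z-t/16$;

(b) for each $l$, $W$ copies of $\delta_l\omega$;

(c) for each $l$, $MW$ copies of each of $\theta_lt+2g/(\tau G_l)$ and $\theta_lt-g/(\tau G_l)$;

(d) the form $u_0$, equal to $32t$ minus the sum of all the preceding forms.

We take $b=0$. The forms (b) push $\omega$ upward, and the forms (c) hold $g$ nearly constant during each $J_l$. The form (d) ensures that $Ae=0$. There are $n\le9M^2d$ variables. The matrix $A$ has full row rank because the forms determine $y$.

Consider the point

$$t=1,\quad z=\tfrac12,\quad g=0,\quad w^1_d=w^2_d=\tfrac12,\quad w_i^1=w_i^2=0\ \ (i<d). \tag{6}$$

For large $d$, all forms are non-negative at this point, and their sum is $32$. Since $b=0$, they give a dual optimal slack, and $x^*=0$ is optimal. Hence the program becomes normalized when $c$ is divided by $32$.

**THEOREM 3.2** *There are $M$ and $d_0$, depending only on $\varphi$, with the following property. Let $d\ge d_0$ and $t\in J_l$, and suppose that*

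$$1\le\frac{t}{16^ma\tau G_l}\le2 \tag{7}$$

*for some integer $m$. Then the path of the program above satisfies $\dot u_P(t)\le-1/32$.*

*Proof* We take $M$ large, and then $d$ large. Constants do not depend on $M$. The symbol $o(\cdot)$ refers to $d\to\infty$ with $M$ fixed, uniformly in the other parameters. Write $G=G_l$, and note that

$$n=G^{o(1)},\qquad t\ge G^{7/4},\qquad\theta_lt\le2/G.$$

Scaling $c$ only rescales time, and $\nu=1$. Lemma 2.3(iii) therefore gives

$$u_j\ge-Cn\ \text{ for all }j,\qquad\sum_jx_j\le Cn. \tag{8}$$

*Step 1: the equilibrium equations.* Applied to (c) and (b), the bounds (8) give $|g|\le CnG$ and $\omega\ge-Cn/\delta_l=-o(t)$. They also give $z,w^1_i,w^2_i\ge-Cn$. From the identity

$$\omega=2t-z+3g-\sum_i(1-1/\kappa_i)(w_i^1+2w_i^2)$$

we then obtain $|z|+\|w^1\|_1+\|w^2\|_1\le3t$ and $|\omega|\le3t$. By (4), it follows that $|v_i^1|,|v_i^2|\le|g|+7t/\kappa_i$.

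We have $\sum_i1/\kappa_i<1/3$ and $W\sum_{l'}\delta_{l'}\le1$, and the absolute values of the forms (c) add up to $o(t)$. Hence $\sum_{j\ne0}|u_j|\le11t$ and $u_0\ge21t$. Consequently,

$$x_0\le C/t,\qquad\xi_j:=x_j-x_0>0\quad(j\ne0).$$

Freeze the numbers $\xi_j$. Since $A(x-x_0e)=0$, the linear form $F=\sum_{j\neq0}\xi_ju_j$ does not depend on $y$. The forms (c) involve only $t$ and $g$. So the part of $F$ coming from (a) and (b) satisfies an identity of linear forms

$$F_0:=\Lambda\omega+\sum_{j\in(a)}\xi_ju_j=\beta_0t+\beta g. \tag{9}$$

Here $\Lambda>0$ is the value of $W\sum_{l'}\delta_{l'}(\psi(\delta_{l'}\omega)-x_0)$ at the current point. Evaluating (9) at (6) shows that $\beta_0\ge0$. Comparing coefficients of $g$ shows that $\beta$ is $3\Lambda$ plus the sum of the $\xi_j$ belonging to $v^1$ and $v^2$.

Apply Lemma 3.1(ii) to each of the two copies of (4), after dividing by $\Lambda$ and $2\Lambda$ respectively. We obtain probability vectors $\pi^1,\pi^2$ with

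$$F_0=\Lambda\sum_i\pi^1_i\ell_i(z,g)+2\Lambda\sum_i\pi^2_i\ell_i(t-z,g)+\xi_P\Big(z-\frac t{16}\Big). \tag{10}$$

The coefficient of $z$ vanishes, so

$$\sum_i\pi_i^14^{-i}+\frac{\xi_P}\Lambda=2\sum_i\pi^2_i4^{-i}. \tag{11}$$

Thus $\xi_P\le2\Lambda$. By Lemma 3.1(ii), the $\xi_j$ belonging to $w^1,w^2$ are also at most $2\Lambda$. Hence $\xi_j\le\beta$ for every $j\in(a)$.

*Step 2: the value of $g$.* For $l'>l$, the forms (c) are $o(1)$. For $l'<l$, they are at least $\theta_{l'}t/2\ge G^{11/8}/2$. So the indices $l'\ne l$ contribute $O(MWG^{-11/8})$ to the coefficient of $g$ in $F$. That coefficient vanishes. With $r=g/(\tau G)$, we get

$$2\psi(\theta_lt+2r)-\psi(\theta_lt-r)=-\frac{\tau G\beta}{MW}+o(1). \tag{12}$$

By (8), $MW\psi(\theta_lt-r)\le Cn$, and so $\beta\le Cn/G$. Therefore $x_j\le Cn/G<1$, and hence $u_j>0$, for $j\in(a)\cup\{0\}$. Lemma 2.2 now gives

$$L:=\sum_{j\in(a)\cup\{0\}}\Big(\frac{x_j^2}{h_j}+x_ju_j+h_ju_j^2\Big)\le Cd\Big(\frac nG\Big)^{1-p}\le\begin{cases}CW/M,&p=1,\\ G^{-2\sigma},&p<1.\end{cases} \tag{13}$$

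In particular $L\le W$. If $\omega>0$, we also have

$$\sum_{j\in(b)}\big(x_ju_j+h_ju_j^2\big)\le CW. \tag{14}$$

Indeed, for $p=1$ there are $W$ bounded terms. For $p<1$ the terms are at most $C\min\{u_j,u_j^{1-1/p}\}$, and successive values of $u_j$ differ by a factor of at least $2$.

Whatever the sign of $\omega$, it follows from (9) that $\beta g\le\Lambda\omega+L\le CW$.

The left side of (12) is decreasing in $r$ and converges to $\Phi$ locally uniformly on $[0,\bar u)$. Since $\beta>0$, we first get $r\ge a/2$. Then $\tau G\beta=\beta g/r\le CW$, and (12) yields

$$r=a+O(1/M). \tag{15}$$

*Step 3: the value of $z$.* The definition of $J_l$ and (7) imply $1\le m<2^d$. Put

$$S=4^mg,\qquad\hat t=\frac t{16^mg},\qquad\hat z=\hat t-\frac14,\qquad\varrho=\frac z{16^mg}-\frac14,\qquad f_i(s)=4^{-i}s+4^i.$$

By (7) and (15), we have $\hat t\in[0.9,2.1]$ and $S\asymp\sqrt{Gt}$. Note that $\ell_{m+i}(16^mgs,g)=Sf_i(s)$. Lemma 3.1(i) gives

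$$\frac\omega S\le\min_{i\in\{-1,0\}}f_i\big(\tfrac14+\varrho\big)+2f_0(\hat z-\varrho)\le\tfrac54+2f_0(\hat z)-|\varrho|\le7. \tag{16}$$

Hence $\Lambda\ge W\delta_l(\psi(7\delta_lS)-x_0)$. If $p=1$, then Lemma 2.2 and $x_0\le C/S$ give $\Lambda S\ge W/C$. If $p<1$, then $\delta_lS\le C$, and so $\Lambda S\ge\delta_lS/C\ge G^{-\sigma/2}/C$. In both cases (13) implies

$$\eta:=\frac{\sqrt{LW}}{\Lambda S}=O(M^{-1/2}). \tag{17}$$

The value of $F_0$ at the current point is at most $\Lambda\omega+L\le\Lambda(\omega+\eta S)$. This value does not change if we replace $z$ by $16^mg/4$ in (10). With $\chi=4^m\xi_P/\Lambda$, and since $1/4-\hat t/16\ge1/10$, we find

$$\sum_i\pi^1_{m+i}f_i(\tfrac14)+2\sum_i\pi^2_{m+i}f_i(\hat z)+\frac\chi{10}\le\frac\omega S+\eta. \tag{18}$$

Together with (16), this gives

$$|\varrho|+\sum_i\pi^1_{m+i}\big[f_i(\tfrac14)-\tfrac54\big]+2\sum_i\pi^2_{m+i}\big[f_i(\hat z)-f_0(\hat z)\big]+\frac\chi{10}\le\eta.$$

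The first bracket vanishes for $i=-1,0$, and the second vanishes for $i=0$. In all other cases the bracket is at least $(1+4^{-i})/10$, because $\hat z\in[0.65,1.85]$. Therefore

$$\varrho,\chi=O(\eta),\qquad\pi^2_m=1+O(\eta),\qquad\pi^1_{m-1}+\pi^1_m=1+O(\eta).$$

Moreover, (11) multiplied by $4^m$ becomes $4\pi^1_{m-1}+\pi_m^1=2+O(\eta)$. We conclude that

$$\pi^1_{m-1}=\tfrac13+O(\eta),\qquad\pi^1_m=\tfrac23+O(\eta). \tag{19}$$

The estimate for $\varrho$ gives $u_P\ge t/21$, $t/2\le t-z\le t$ and $(t-z)/(16^mg)\in[1/2,2]$. Inequality (18) gives $\omega\ge4S$. Finally, (5) for the second copy gives

$$\ell_m(t-z,g)-\omega^2\le\frac{L}{2\Lambda\pi_m^2}\le\eta S.$$

*Step 4: the derivative.* Lemma 3.1(iii) now applies to the second copy and provides a vector $\tilde w$. Evaluate all the forms with $(t,z,g,w^1,w^2)$ replaced by $(t-z,0,0,0,\tilde w)$. The result is a vector $\tilde u\in(t-z)c+\operatorname{Im}A^T$.

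The forms of the first copy vanish at this point, and $0\le\tilde\omega\le4S\le\omega$. Thus $|\tilde u_j|\le Cu_j$ for the forms (a) and (b). Also $|\tilde u_0|\le Ct\le Cu_0$.

For the forms (c) we have $\tilde u_j=\theta_{l'}(t-z)$, which is zero if $p=1$. Suppose $p<1$. For $l'\ge l$ we have $h_j\le C$ and $\tilde u_j\le2/G$. For $l'<l$ we have $h_j\tilde u_j^2\le4h_ju_j^2\le CG^{1-1/p}$. So the forms (c) contribute $o(1)$ to $\sum_jh_j\tilde u_j^2$.

We apply Lemma 2.3(i) with the competitor $\tilde u/(t-z)$. By (13) and (14),

$$\sum_jh_j\dot u_j^2\le CW/t^2. \tag{20}$$

The two forms (c) with index $l$ differ by $3g/(\tau G)$. Each occurs $MW$ times, with $h_j\ge1/C$ by (15). So (20) implies

$$16^m|\dot g|\le C\,t|\dot g|/G=O(M^{-1/2}). \tag{21}$$

Now apply (5) to the first copy at the point $(\dot z,\dot g,\dot w^1)$. The Cauchy–Schwarz inequality, (13) and (20) give

$$\sum_i\pi^1_i\,|\ell_i(\dot z,\dot g)-\dot\omega^1|\le\frac1\Lambda\sum_{j\in(a)}x_j|\dot u_j|\le\frac{C\sqrt{LW}}{\Lambda t}\le C\eta\,4^{-m}.$$

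By (19), the indices $m-1$ and $m$ both have weight at least $1/4$. Hence

$$3\cdot4^{-m}\,\big|\dot z-16^m\dot g/4\big|=|\ell_{m-1}(\dot z,\dot g)-\ell_m(\dot z,\dot g)|\le C\eta\,4^{-m}.$$

With (17) and (21), this shows that $\dot z=O(M^{-1/2})$. For large $M$ we obtain $\dot u_P=\dot z-1/16\le-1/32$. ∎

### 3.3 Covering the time axis

We say that a program *covers* a set $J\subset(0,\infty)$ *at level* $\varepsilon$ if, for every $t\in J$, some index $j$ satisfies $\dot u_j\le-\varepsilon$ throughout $[t,8t/5]$.

The path of a direct sum of programs is the product of their paths. So a direct sum covers the union of the sets covered by its summands, and it is normalized if they are. Dividing $c$ by $R$ replaces $u(t)$ by $u(t/R)$, and hence replaces $(J,\varepsilon)$ by $(RJ,\varepsilon/R)$.

For $\gamma>1/2$ we use a simpler building block.

**LEMMA 3.3** *Let $\gamma>0$. There are $R,\varepsilon_1>0$ such that, for every $T\ge1$, some normalized program in three variables covers $[RT,5RT/4]$ at level $\varepsilon_1$.*

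*Proof* Put $\rho=2-\psi(T)\in(1,2)$ and $c=(0,1,R)$, and impose $x_1+x_2-\rho x_3=\psi(T)$. Then $e$ is feasible, $(\psi(T),0,0)$ is optimal, and $c$ is a dual optimal slack. The path is $u=(y,\,t+y,\,Rt-\rho y)$, where $y$ is the zero of the decreasing function

$$\Gamma(y)=\psi(y)+\psi(t+y)-\rho\,\psi(Rt-\rho y)-\psi(T).$$

By Lemma 2.2, there is $R_0$ with $2\psi(R_0T)\le\psi(T)$ for all $T\ge1$. Let $t\in[T,2T]$, and take $R\ge4R_0$ large. Then $\Gamma(R_0T)<0$ and $\Gamma(T)\ge\psi(3T)-2\psi(RT/2)>0$. Hence $T\le y\le R_0T$ and $u_3\ge RT/2$.

It follows that $h_1,h_2\asymp T^{-1-1/p}$ and $Rh_3\le CR^{-1/p}T^{-1-1/p}$. For $R$ large, independently of $T$, we get

$$\dot u_1=\frac{-h_2+\rho Rh_3}{h_1+h_2+\rho^2h_3}\le-\frac1C\quad\text{on }[T,2T].$$

It remains to divide $c$ by $R$. ∎

**THEOREM 3.4** *There are $\varepsilon_0,C_0>0$, depending only on $\varphi$, with the following property. Put*

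$$T_n=\begin{cases}2^{2^{n/C_0}},&\gamma\le1/2,\\2^{n/C_0},&\gamma>1/2.\end{cases}$$

*For all large $n$ there is a normalized program with at most $n$ variables such that, for every $t\in[0,T_n]$, some component of $\dot u$ is below $-\varepsilon_0$ throughout $[t,\frac32t+1]$.*

*Proof* We first cover $[T_0,T_n]$ at a constant level, for some constant $T_0\ge10$. If $\gamma>1/2$, it suffices to take the direct sum of the programs of Lemma 3.3 with $T=(5/4)^i$, $0\le i\le n/4$.

Let $\gamma\le1/2$, and fix $M$ and $d_0\ge6$ as in Theorem 3.2. Given $t$ and $G_l$, we can place the ratio in (7) in $[1,2^{1/4}]$ by choosing $m$ and $\tau\in\{2^{i/4}:0\le i<16\}$. Since $\frac85\cdot2^{1/4}<2$, condition (7) then holds throughout $[t,8t/5]$. For $p=1$, these sixteen programs cover $[4^d,2^{2^d}]$ at level $1/32$.

For $p<1$, let $\rho=2/(2-\sigma)$ and fix $i_0$ with $\rho^{i_0}\ge8$. Use the maximal lists starting at $G_1=2^{d\rho^i}$, for $0\le i\le i_0$, each with the sixteen values of $\tau$. We enlarge $d_0$ so that these lists are non-empty. For every $t\in[4^d,2^{2^{d-1}}]$, one of the lists contains a number $G$ with $t^{1/2}\le G\le t^{\rho/2}$. This says that $G^{2-\sigma}\le t\le G^2$.

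In both cases, then, $O(d)$ variables suffice to cover $[4^d,2^{2^{d-1}}]$ at level $1/32$. The intervals for $d$ and $2d$ overlap when $d\ge6$. Take the direct sum over $d=d_0,2d_0,4d_0,\dots$, up to a small constant multiple of $n$, and divide the costs by $32$. The result is normalized, has at most $n-2$ variables, and covers $[T_0,T_n]$ at level $2^{-10}$.

For $t\ge10$ we have $\frac32t+1\le\frac85t$, so only $t\le T_0$ remains. For every $\gamma$, we add the normalized summand $\min\{x_1:x_1+x_2=2,\ x\ge0\}$. Its path satisfies $\dot u_2=-h_1/(h_1+h_2)$, which is below a negative constant on $[0,2T_0]$. ∎

## 4. The proximal sequence

Put $t_0=0$ and $t_{k+1}=t_k+1/\lambda_k$, and define $\bar s^k=t_{k+1}^{-1}\sum_{i=0}^ks^i/\lambda_i$. The identities in the next result are known [2, 3, 15].

**PROPOSITION 4.1** *For a normalized program,*

$$x^k=x(t_k),\qquad s^k=\frac{u(t_{k+1})-u(t_k)}{t_{k+1}-t_k},\qquad\bar s^k=\frac{u(t_{k+1})}{t_{k+1}}. \tag{22}$$

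*If $t_{k+1}\ge1$, then*

$$c^T(x^{k+1}-x^*)+\sum_jx_j^{k+1}|\bar s_j^k|+\|(\bar s^k)^-\|_1\le Cn\,t_{k+1}^{-\nu}.$$

*Proof* Adding the optimality conditions of the first $k$ subproblems gives (3) at $t=t_k$. This proves (22). The estimate is Lemma 2.3(iii) divided by $t_{k+1}$. ∎

We now obtain our main result.

**THEOREM 4.2** *Let $\varepsilon_0$ and $T_n$ be as in Theorem 3.4. For all large $n$ there is a normalized program with at most $n$ variables such that, for every parameter sequence with $t_{k+1}\le\frac32t_k+1$ for all $k$,*

$$\min_js_j^k<-\varepsilon_0\quad\text{whenever }t_k\le T_n.$$

*In particular, for $\varepsilon\le\varepsilon_0$ we have $K(n,\varepsilon)\ge2^{2^{\Omega(n)}}$ if $\gamma\le1/2$, and $K(n,\varepsilon)\ge2^{\Omega(n)}$ if $\gamma>1/2$.*

*Proof* By (22), $s^k$ is the mean of $\dot u$ over $[t_k,t_{k+1}]$. Apply Theorem 3.4 with $t=t_k$. ∎

The theorem also covers $\lambda_k=(2/3)^k$. For these parameters and $0<\gamma\le1/2$, the primal sequence converges linearly [3], and yet the first $2^{\Omega(n)}$ multipliers can all fail to be $\varepsilon_0$-feasible.

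We turn to upper bounds. For the inverse powers, an integral estimate rules out the doubly exponential delay.

**THEOREM 4.3** *Let $\varphi(x)=x^{-\alpha}$ with $\alpha>0$, and let $\lambda_k\equiv1$. For a normalized program and $\varepsilon>0$, let $\mathcal B$ be the set of $k\ge1$ for which $s^k$ is not $\varepsilon$-feasible. Then*

$$\sum_{k\in\mathcal B}\log\frac{k+1}k\le Cn\,\varepsilon^{-\alpha/(\alpha+1)}.$$

*Consequently, $K(n,\varepsilon)\le\exp\big(Cn\,\varepsilon^{-\alpha/(\alpha+1)}\big)$.*

*Proof* Put $q=1/(\alpha+1)$ and $U=u+\alpha e>0$. Then $x_j=(U_j/\alpha)^{-q}$ and $h_j=qx_j/U_j$. The non-negative functions $P=x^TU$ and $V=c^Tx$ satisfy

$$\dot P=(1-q)x^T\dot U,\qquad\dot V=\dot U^T\dot x=-\sum_jh_j\dot U_j^2.$$

Therefore

$$Q:=\sum_jh_j(U_j-t\dot U_j)^2=qP-\frac{2q}{1-q}\,t\dot P-t^2\dot V,$$

which can be rewritten as

$$t^{q-2}Q=-\frac d{dt}\Big[\frac{2q}{1-q}\,t^{q-1}P+t^qV\Big]+q\,t^{q-2}(tV-P).$$

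We have $tV=(x-x^*)^T(U-\alpha e)\le P+2\alpha n$. Lemma 2.3 gives $P(1)+V(1)\le Cn$. Since $q<1$, integration yields

$$\int_1^\infty t^{q-2}Q\,dt\le Cn. \tag{23}$$

Let $s_j^k<-\varepsilon$ with $k\ge1$, and put $Y=U_j/t>0$. Then

$$t^{q-2}Q\ge q\alpha^q\,t\,Y^{-1-q}\dot Y^2\ge q\alpha^q\varepsilon^{1-q}\,t\Big(\frac d{dt}\log(Y+\varepsilon)\Big)^2.$$

By (22), the function $t(Y+\varepsilon)=U_j+\varepsilon t$ is smaller at $k+1$ than at $k$. So $\log(Y+\varepsilon)$ drops by at least $\log\frac{k+1}k$ over $[k,k+1]$. The Cauchy–Schwarz inequality gives

$$\int_k^{k+1}t^{q-2}Q\,dt\ge q\alpha^q\varepsilon^{1-q}\log\frac{k+1}k.$$

Summing over $\mathcal B$ and using (23) proves the first assertion. The second follows by telescoping. ∎

For $\gamma\le1/2$ we count the oscillations of the path algebraically, in the spirit of Dedieu, Malajovich and Shub [16]. We use two known bounds.

**(B1)** Given $s\ge k\ge2$ real polynomials of degree at most $D$ in $k$ variables, the sets on which they all have constant sign have at most $(50Ds/k)^k$ connected components in total [17, Theorem 6.2.1].

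**(B2)** The zero set in $\mathbb R^k$ of a polynomial of degree $D$ in the coordinates and in $r$ exponentials of linear forms has at most $2^{r^2}(CkD)^{k+r}$ connected components, with $C$ absolute. This is Khovanskii's bound [18, 19].

**THEOREM 4.4** *Let $\gamma\le1/2$ and $0<\varepsilon\le1$.*

(i) *If $\varphi'$ is semialgebraic, then $K(n,\varepsilon)\le(Cn/\varepsilon)^{2^{Cn}}$.*

(ii) *If $\varphi'(x)$ is a polynomial in $\log x$ and finitely many real powers of $x$, then $K(n,\varepsilon)\le(Cn/\varepsilon)^{2^{Cn^2}}$.*

*Proof* Let $Z_j=\{t\ge0:u_j(t+1)-u_j(t)<-\varepsilon\}$, and let $N$ be the total number of connected components of $Z_1,\dots,Z_n$. If two integers $k\le k'$ lie in one component of $Z_j$, Lemma 2.3 gives

$$\varepsilon(k'+1-k)\le u_j(k)-u_j(k'+1)\le Cn(k+1).$$

Hence $k'+2\le(Cn/\varepsilon)(k+1)$.

Start at $k=0$. As long as $s^k$ is not $\varepsilon$-feasible, choose a component containing $k$ and move to the first integer beyond it. No component is used twice, so we reach an $\varepsilon$-feasible multiplier with $k+1\le(Cn/\varepsilon)^N$.

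It remains to bound $N$. The set $Z_j$ is the projection of the set of $(t,x,u,x',u')$ such that $t\ge0$, the pair $(x,u)$ solves (3) at $t$, the pair $(x',u')$ solves (3) at $t+1$, and $u_j-u_j'>\varepsilon$. Projection does not increase the number of components.

In case (i), this subset of $\mathbb R^{4n+1}$ is determined by the signs of $O(n)$ polynomials of bounded degree. So (B1) gives $N\le2^{Cn}$.

In case (ii), use $\log x$ and $\log x'$ as coordinates and eliminate $u,u'$. With two new variables, replace the inequalities by $t=\rho_1^2$ and $\rho_2^2(u_j-u_j'-\varepsilon)=1$. The sum of the squares of all the equations is a polynomial of bounded degree in $O(n)$ coordinates and $O(n)$ exponentials. So (B2) gives $N\le2^{Cn^2}$. ∎

**COROLLARY 4.5** *Fix $\varepsilon\in(0,\varepsilon_0]$.*

(i) *For $x^{-\alpha}$ with $\alpha>0$, we have $K(n,\varepsilon)=2^{\Theta(n)}$.*

(ii) *For $-\log x$, and for $x^\alpha-x^\beta$ with rational $\alpha\ge1$ and $\beta\in(0,1)$, we have $K(n,\varepsilon)=2^{2^{\Theta(n)}}$.*

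(iii) *For $x\log x$, and for $x^\alpha-x^\beta$ with real $\alpha\ge1$ and $\beta\in(0,1)$, we have $2^{2^{\Omega(n)}}\le K(n,\varepsilon)\le2^{2^{O(n^2)}}$.*

*Proof* Combine Example 2.1 with Theorems 4.2–4.4. ∎

## 5. Final remarks

The programs of subsection 3.2 contain coefficients as small as $4^{1-2^d}$. They exclude a singly exponential bound in terms of the dimension, the tolerance and the size of the solutions, which are the only quantities needed in Proposition 4.1. They do not give a doubly exponential bound in the encoding length.

Some restriction on the parameters is necessary in Theorem 4.2. For $\gamma\le1/2$, Lemma 2.3 and (22) give $s_j^k\ge-Cn\lambda_k(1+t_k)$. Thus one sufficiently long step produces a nearly feasible multiplier, which is then close to the average $\bar s^k$.

We have not optimized the constants. The tolerance $\varepsilon_0$ depends on $\varphi$, but for $\gamma\le1/2$ this dependence comes only from a bounded initial time interval. After that interval the violation is at least $2^{-10}$.

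Two questions remain open. We do not know whether $n^2$ can be replaced by $n$ in Corollary 4.5(iii). Nor do we know whether Theorem 4.3, whose proof uses exact homogeneity, extends to all barriers with $\gamma>1/2$.

## Appendix A

*Proof of Lemma 2.2* Let $\gamma>0$. Near zero, the function $(-\varphi')^{-1/p}$ tends to $0$, and its derivative $\varphi''(-\varphi')^{-1/\gamma}/p$ has a finite positive limit. Hence $-\varphi'(x)\asymp x^{-p}$ and $\varphi''(x)\asymp x^{-1-p}$ near zero, as in [3, Lemma A2]. If $\gamma=0$, then $\varphi''(x)\asymp1/x$ and $-\varphi'(x)\asymp\log(1/x)$ near zero.

Substituting $x=\psi(u)$ and $h=1/\varphi''(x)$ proves all the assertions for large $u$. For bounded $u$ they follow from the continuity and positivity of $\psi$ and $h$. ∎

*Proof of Lemma 3.1* For $0\le m<2^{i-1}$, put $m'=2^i-1-m$ and $\Delta_m=4^{-m}-4^{-m'}\in(0,1)$. Since $4^{m+m'}=\kappa_i$, (4) gives

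$$\begin{aligned}\ell_m(z_i,g_i)&=\ell_m(z_{i-1},g_{i-1})+\Delta_mw_i,\\ \ell_{m'}(z_i,g_i)&=\ell_m(z_{i-1},g_{i-1})+\Delta_m\kappa_iv_i.\end{aligned} \tag{24}$$

As $\omega=\ell_0(z_0,g_0)$, statement (i) follows by induction on $i$.

(ii) Let $F_i=\omega+\sum_{i'\le i}(\xi_{i'}w_{i'}+\zeta_{i'}v_{i'})$. We show by induction that $F_i=\sum_{m<2^i}\pi_m\ell_m(z_i,g_i)$ for a probability vector $\pi$, and that (5) holds with $(z_i,g_i)$ on the left and the first $i$ terms on the right. The case $i=0$ is trivial.

Let $\pi$ be the vector for $i-1$. Neither $(z_i,g_i)$ nor the terms with $i'>i$ involve $w_i$. So the hypothesis and (24) give

$$\xi_i+\zeta_i/\kappa_i=\bar\Delta:=\sum_m\pi_m\Delta_m\in(0,1).$$

In particular $\xi_i\le1$. Split each mass $\pi_m$, leaving the fraction $\xi_i/\bar\Delta$ at $m$ and moving the fraction $\zeta_i/(\kappa_i\bar\Delta)$ to $m'$. Averaging (24) with these weights gives the representation of $F_i$. Subtracting $\omega$ in (24) and applying the triangle inequality before averaging gives (5).

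(iii) Put $m_d=m$ and $m_{i-1}=\min\{m_i,2^i-1-m_i\}$, so that $m_0=0$. Let $Q_i=(4^{-m_i}z_i,\,4^{m_i}g_i)$ and $\vartheta_i=16^{m_{i-1}}/\kappa_i\le1/4$. We distinguish two cases.

- If $m_{i-1}=m_i$, put $(\rho_i,\rho_i')=(w_i,\kappa_iv_i)$ and $(X_i,Y_i)=Q_i$.
- Otherwise, put $(\rho_i,\rho_i')=(\kappa_iv_i,w_i)$ and $(Y_i,X_i)=Q_i$.

In both cases, (4) gives the identities of linear forms

$$Q_{i-1}=(X_i,Y_i)+4^{-m_{i-1}}\rho_i\,(-1,\vartheta_i),\qquad\rho_i'=\rho_i+\frac{4^{m_{i-1}}}{\vartheta_i}(Y_i-\vartheta_iX_i). \tag{25}$$

Let $B$ be the smaller coordinate of $Q_d$ at the given point. By hypothesis, both coordinates lie in $[B,2B]$, and $\ell_m(z,g)-\omega\le B/8$. The coordinates of $Q_d$ add up to $\ell_m(z,g)$, and those of $Q_0$ add up to $\omega$. So (25) gives

$$\sum_i4^{-m_{i-1}}\rho_i\le\tfrac43\big(\ell_m(z,g)-\omega\big)\le B/6.$$

Hence all $X_i,Y_i$ lie in $[5B/6,13B/6]$. It follows that $Y_i-\vartheta_iX_i\ge B/4$, and so $\rho_i'\ge4^{m_{i-1}}B/(4\vartheta_i)$.

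Now start from $(z,0)$ and choose $\tilde w_d,\dots,\tilde w_1$ successively so that every $\tilde\rho_i$ vanishes. By (25), each $\tilde Q_i$ equals $(4^{-m}z,0)$ or $(0,4^{-m}z)$. Therefore $\tilde\omega=4^{-m}z$ and

$$|\tilde\rho_i'|\le\frac{4^{m_{i-1}}}{\vartheta_i}\,2B\le8\rho_i'.$$

This proves (iii). ∎
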